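# The Price of Polynomial-Time Opportunistic Scheduling in Multi-Hop Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Back-pressure control of a multi-hop cognitive radio network requires an NP-hard assignment of channels to links in every slot. Known polynomial-time substitutes guarantee a constant fraction of the optimal throughput $r^*$. We ask how many packets per slot really have to be given up. We consider single-transceiver nodes, Markovian primary users and channels that serve one link at a time, and we let $q$ be the number of distinct accessibility patterns among the channels. We give a deterministic polynomial-time algorithm that meets the collision constraints with bounded backlogs and loses $O((q^2r^*)^{1/3})$ packets per slot, apart from terms that vanish for large buffers and long horizons. Unless NP ⊆ BPP, no polynomial-time policy that converges within polynomially many slots can improve this order in the worst case. Thus, when every link can access every channel, the price of efficiency is the cube root of the throughput. For fixed $q$, we also achieve any fixed fraction below one of the optimal throughput in polynomial time.**

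## I. INTRODUCTION

In a cognitive radio network (CRN), secondary users (SUs) transmit on channels licensed to primary users (PUs). An SU usually knows only the probability that a channel is idle, and each PU tolerates only a limited rate of collisions. A scheduler must therefore decide both which links to activate and which of them deserve the most reliable channels.

Building on back-pressure routing [2] and the collision queues of Urgaonkar and Neely [3], Xue and Ekici [1] gave an algorithm for multi-hop CRNs that approaches the optimal throughput with deterministic backlog bounds. In each slot it maximizes a sum of weights

$$w_eP_l-(1-P_l)X_l \tag{1}$$

over assignments of distinct channels $l$ to node-disjoint links $e$. Here $w_e$ is a differential backlog, $P_l$ is an idle probability and $X_l$ is a virtual queue. Because this maximization is hard, they also proposed a greedy rule that guarantees one third of the optimal throughput.

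The maximization is an instance of weighted 3-set packing. The best guarantee we know for that problem is the fraction $2/3-\varepsilon$ of Wang, Yu and Yu [4]. On the negative side, hardness results for wireless scheduling are known under richer interference models [5], [6]. None of these works uses the fact that, in (1), a link and a channel interact only through a product.

One can try to exploit the product by grouping channels of similar quality and rounding a fractional matching under one constraint per group. For a fixed number $k$ of constraints, approximation schemes are known [7], and Grandoni et al. [8] round with additive loss $O(k^2)$. For bipartite graphs, Balasubramanian et al. [9] lose a logarithmic amount per group, and they survey recent $O(k)$ bounds for fixed $k$. Hogan et al. [10] combine a linear relaxation with necklace splitting for a related balancing problem. These results do not identify the smallest possible throughput loss.

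In this paper, we determine the order of that loss in the model of [1]. Call a maximal set of channels accessible to the same links a *band*, and let $q$ be the number of bands. Our contributions are as follows.

1. We give a polynomial-time algorithm whose asymptotic loss is $O((q^2r^*)^{1/3})$ on every topology. The constant is independent of the numbers of nodes, channels and hops. The guaranteed fraction thus tends to 1 whenever $q=o(r^*)$.
2. We prove a matching worst-case lower bound for all polynomial-time policies with polynomial convergence time, assuming NP ⊄ BPP. It holds for each fixed $q$, including $q=1$, and when $q$ grows as a power of the number of channels.
3. For fixed $q$ and $\varepsilon$, we achieve the fraction $1-\varepsilon$ in polynomial time, whatever the value of $r^*$.

Our rounding borrows repeated halving from [11], repeated cutting of undecided intervals from Alon and Graur [12], and regrouping between linear programs from Karmarkar and Karp [13]. The new point is that regrouping costs only a second-order amount under (1). The groups can then be coarsened as the rounding proceeds, which removes all logarithmic factors. Our lower bound starts from set splitting, as do the discrepancy lower bounds of [14], [15].

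Section II describes the model. Section III presents and analyzes the algorithm, and Section IV gives the lower bound. Section V discusses channel states and networks with few bands. Section VI concludes.

## II. NETWORK MODEL

### A. PU and SU Behaviors

We follow [1]. Time is slotted, and there are $N$ nodes, a set of directed links, $K$ commodities with one sink each, and $L$ channels. Let $S_l(t)=1$ if channel $l$ is idle in slot $t$, and $S_l(t)=0$ otherwise. The vector $\mathbf S(t)$ is an irreducible aperiodic Markov chain with transition matrix $\Pi$ and stationary law $\pi$. Before slot $t$, the scheduler knows the past and the rational numbers

$$P_l(t)\triangleq\Pr\{S_l(t)=1\mid \mathbf S(t-1)\}.$$

We fix $\epsilon_0\in(0,1)$ such that $P_l(t)\le 1-\epsilon_0$ whenever $P_l(t)\ne1$. Channel memory is measured by

$$\tau\triangleq\max_s\sum_{i\ge0}\|\Pi^i(s,\cdot)-\pi\|_1<\infty .$$

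For channels that are i.i.d. over time, $\tau\le2$.

Each link can access a fixed set of channels, and this partitions the channels into $q$ bands. Channels in one band may have different statistics and collision limits.

The integer arrivals $A_n^c(t)\le A_{max}$ of commodity $c$ at node $n$ have mean $\lambda_n^c$. They are i.i.d. over time and independent of the channels. At the end of the slot, $R_n^c(t)\le A_n^c(t)$ of them are admitted and the rest are dropped.

### B. Network Constraints and Throughput

It is convenient to replace each link by parallel *edges*, one for each band that it can access. A *pair* $(e,l)$ is an edge together with a channel of its band. A *schedule* is a set of pairs whose edges form a matching and whose channels are distinct.

Each scheduled pair attempts to send one queued packet. It succeeds if $S_l(t)=1$. Otherwise the packet stays in its queue and a collision occurs, indicated by $C_l(t)=1$. The long-run collision rate on channel $l$ must not exceed $\rho_l\in[0,1]$.

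Let $D_n^c(t)\in\{-1,0,1\}$ be the number of commodity $c$ packets successfully sent by $n$ minus the number received. The backlogs and the virtual queues start at zero and obey

$$U_n^c(t+1)=U_n^c(t)-D_n^c(t)+R_n^c(t),\qquad X_l(t+1)=[X_l(t)-\rho_l]^++C_l(t).$$

At the sink of $c$ we set $U_n^c=0$, and we omit these indices from sums and constraints.

A *stationary rule* draws a schedule, with a commodity for each pair, from a distribution depending only on $s=\mathbf S(t-1)$. Let $d_n^c(s)$ and $\chi_l(s)$ be the resulting expectations of $D_n^c$ and $C_l$ when packets are always available. Write $\bar d_n^c$ and $\bar\chi_l$ for their averages under $\pi$. The optimal throughput is

$$r^*\triangleq\max\sum_{n,c}r_n^c\quad\text{s.t.}\quad 0\le r_n^c\le\lambda_n^c,\quad r_n^c\le\bar d_n^c,\quad \bar\chi_l\le\rho_l, \tag{2}$$

where the maximum is over rates and stationary rules. This is the usual description of the best throughput compatible with stability and the collision limits [1], [3].

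For any policy, $r_T$ denotes the expected number of packets delivered in the first $T$ slots, divided by $T$.

## III. A POLYNOMIAL-TIME CONTROL AND SCHEDULING ALGORITHM

### A. Algorithm Description

The algorithm, called ***CB*** for "cut and balance", has a parameter $V>0$. Put $a\triangleq A_{max}+1$ and $U_{max}\triangleq V+a$.

*1) Congestion Controller:* As in [1], set $R_n^c(t)=A_n^c(t)$ if $U_n^c(t)\le V$, and $R_n^c(t)=0$ otherwise.

*2) Scheduling Policy:* We suppress $t$. For an edge $e$ from $m$ to $n$, let $w_e=\max_c[U_m^c-U_n^c]^+$. If scheduled, $e$ serves a maximizing commodity. For a nonnegative vector $x$ indexed by pairs, define its *gain* and *cost* by

$$G(x)\triangleq\sum_{e,l}x_{el}w_eP_l,\qquad J(x)\triangleq\sum_{e,l}x_{el}(1-P_l)X_l .$$

We identify a schedule with its indicator vector, so its total weight is $G-J$. The policy runs the routine below with $W=U_{max}$. It then discards pairs of nonpositive weight and transmits on the rest.

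*3) Rounding Routine:* The input includes a number $W>0$ such that $w_eP_l\le W$ for all pairs. We scale $w$ and $X$ so that $W=1$.

A vector $x$ has edge loads $y_e=\sum_lx_{el}$ and channel loads $z_l=\sum_ex_{el}$. Let $\mathcal F$ be the set of $x\ge0$ for which $y$ is a convex combination of matchings and every $z_l\le1$. The routine starts from a point of $\mathcal F$ and keeps its channel loads $z$ as fixed capacities.

For any $y\ge0$, let $\Gamma(y)$ be the largest gain of a vector with edge loads at most $y$ and channel loads at most $z$. Add to each band a dummy channel with $P=0$, zero cost and unlimited capacity. Then $\Gamma(y)$ is attained by the *sorted assignment* [16]: in each band, take the edges in decreasing order of $w$ and pour their loads into the channels in decreasing order of $P$. Along the resulting list of pairs, both $w$ and $P$ are nonincreasing, and the pairs of each edge are consecutive.

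The main operation replaces $2I$ matchings $M_1,M_1',\dots,M_I,M_I'$ by $I$ matchings. It works in $I$ copies of the graph.

- In copy $i$, the edges of $M_i\cap M_i'$ are *settled* and have load 1.
- Each component of $M_i\triangle M_i'$ is an alternating path or cycle, called a *piece*. A piece has a parameter $\theta\in(0,1)$, initially $1/2$. Its $M_i$-edges have load $\theta$ and its $M_i'$-edges have load $1-\theta$.

Let $y$ be the load vector averaged over the copies, $f\le y$ the part contributed by pieces, and $F=\sum_ef_e$. Let $\tilde x$ be the sorted assignment of $y$, with the entries of each edge $e$ multiplied by $f_e/y_e$. These quantities are recomputed after every step.

For an integer $k\ge1$, the *level* of a pair is $\min\{k-1,\lfloor k(w_eP_l)^{1/4}\rfloor\}$. We partition the edges with $f_e>0$ into *classes*. An edge whose pairs in $\tilde x$ have more than one level forms its own class. The other edges are grouped by band and level. Levels are monotone along the sorted list, so each band has at most $k-1$ edges of the first kind. Hence there are at most $2qk$ classes.

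For a class $H$ and a load vector $f'$, put

$$F_H=\sum_{e\in H}f_e,\qquad \bar P_H=\frac1{F_H}\sum_{e\in H}\sum_l\tilde x_{el}P_l,\qquad \ell(f')=\sum_H\bar P_H\sum_{e\in H}w_ef'_e .$$

A *round* with parameter $k$ consists of two steps.

- **Cut.** Number the edges along each piece. Delete those in one residue class modulo $k^2$, choosing the residue that leaves $\Gamma$ largest. The remaining components become pieces and inherit $\theta$.
- **Balance.** Let the parameters of the pieces vary in $[0,1]$, and let $f'$ be the resulting load of the pieces. Move to a vertex that maximizes $\ell(f')$ subject to $\sum_{e\in H}f'_e=F_H$ for every class. In each piece with $\theta\in\{0,1\}$, settle the edges of load 1 and delete the others.

In each copy, the pieces and the settled edges remain mutually node-disjoint. The round with $k=1$ deletes all remaining pieces, which leaves $I$ matchings. Fig. 1 gives the whole routine.

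```
for j = 1, ..., L do
    find x in the relaxation with least J(x) subject to G(x) >= j
        (skip this j if there is none), and fix its channel loads z;
    write its edge loads as a convex combination of r matchings;
    I0 := least power of two that is >= rN;
    round the coefficients down to multiples of 1/I0 and pad with
        empty matchings, obtaining a list of I0 matchings;
    for I = I0/2, I0/4, ..., 1 do
        pair up the 2I matchings and form the pieces;
        k0 := least power of two with k0^3 >= NI;
        for k = k0, k0/2, ..., 1 do  Cut; Balance;  end;
    end;
    find a maximum weight assignment of channels to the last matching;
end;
Output the heaviest schedule found, or the empty one if it is better;
```
Fig. 1. Rounding routine of ***CB***

### B. Performance Analysis

*Theorem 1:* ***CB*** is deterministic, and its running time per slot is polynomial in the length of the slot's data. Almost surely, for all $t$,

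$$U_n^c(t)\le U_{max},\qquad X_l(t)\le X_{max}\triangleq U_{max}\frac{1-\epsilon_0}{\epsilon_0}+1. \tag{3}$$

With $B\triangleq(NK+L)a(a+2\tau)$, for every $T\ge1$,

$$r_T\ \ge\ r^*-300\,(q^2r^*)^{1/3}-\frac{2B}{V}-\frac{NKU_{max}}{T}. \tag{4}$$

*Remark 1:* The bounds (3) are those obtained in [1] with exact maximization. They imply that any $T$ consecutive slots contain at most $\rho_lT+X_{max}$ collisions on channel $l$.

*Remark 2:* We have not optimized the constant 300. The right side of (4) can be positive only when $r^*$ exceeds about $5200q$. The theorem is therefore a statement about the order of the loss, not an estimate for small networks.

The proof rests on two lemmas. The first concerns a single slot.

*Lemma 1:* For any multigraph with at most $q$ bands and $w_eP_l\le W$ for all pairs, the routine runs in polynomial time. Its output $\mu$ satisfies, for every $\nu\in\mathcal F$,

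$$G(\mu)-J(\mu)\ \ge\ G(\nu)-J(\nu)-300\,(qW)^{2/3}G(\nu)^{1/3}. \tag{5}$$

*Proof:* See Appendix A. ■

The second lemma uses the deterministic backlog bound to turn an additive error in weight into an additive error in throughput.

*Lemma 2:* Let $\gamma\in[0,1]$ and $\zeta\ge0$. Suppose that the congestion controller is combined with a scheduler that uses only pairs of positive weight. Then (3) holds. Suppose also that in every slot the chosen schedule $\mu$ satisfies

$$G(\mu)-J(\mu)\ge\gamma G(\nu)-J(\nu)-\zeta U_{max} \tag{6}$$

for all schedules $\nu$. Then

$$r_T\ge\gamma r^*-\zeta-\frac{B+\zeta a}{V}-\frac{NKU_{max}}T .$$

*Proof:* See Appendix B. ■

*Proof of Theorem 1:* Lemma 2 gives (3), so $W=U_{max}$ is a valid input to the routine. Discarding nonpositive pairs preserves (5).

We may assume $r^*>300(q^2r^*)^{1/3}$, since (4) is otherwise trivial. The tangent to the cube root at $r^*$ gives, for all $g\ge0$,

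$$300\,(q^2g)^{1/3}\le100\,(q/r^*)^{2/3}g+200\,(q^2r^*)^{1/3}.$$

Taking $g=G(\nu)/U_{max}$, we see that (5) implies (6) with

$$\gamma=1-100(q/r^*)^{2/3}\in(2/3,1),\qquad \zeta=200(q^2r^*)^{1/3}.$$

Now $\gamma r^*-\zeta=r^*-300(q^2r^*)^{1/3}$. Also $\zeta\le r^*\le L$, so $\zeta a\le B$. Lemma 2 gives (4). ■

## IV. LIMITS OF COMPLEXITY REDUCTION

We now show that the order of the loss in (4) is optimal, even among policies unrelated to back-pressure. Call a network *simple* if it has single-hop traffic, Bernoulli arrivals, mutually independent channels that are i.i.d. over time, and $\rho_l=1$ for all $l$.

*Theorem 2:* There is an absolute constant $c_0>0$ with the following property. Consider the simple networks with any fixed number $q\ge1$ of bands, or those with $q=\Theta(L^\beta)$ for any fixed rational $\beta\in(0,1]$. Suppose that a policy, which may be randomized and may know all statistics, runs in polynomial time per slot and attains

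$$r_T\ge r^*-c_0\,(q^2r^*)^{1/3} \tag{7}$$

on all of them, where $T$ is a fixed polynomial in the size of the network description. Then NP ⊆ BPP.

*Remark 3:* Simple networks have $a=2$ and $\tau\le2$. With polynomial $V$ and $T$, the last two terms of (4) are smaller than any prescribed inverse polynomial. Theorems 1 and 2 therefore match up to a constant factor. Some restriction on $T$ is needed, because a policy could spread an exhaustive search over exponentially many initial slots.

We use the following result of Spielman and Zhang [15, Lemma 3.2], which builds on Guruswami [17]. An instance consists of $m$ four-element sets, with every element in at most three sets. A signing of the elements *splits* a set if exactly two of its elements are positive. There is a constant $\delta>0$ for which it is NP-hard to distinguish two cases:

- **Yes:** some signing splits all sets.
- **No:** every signing leaves at least $\delta m$ sets unsplit.

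Given an instance and $1\le q\le m$, we construct a simple network. Let $k=\lceil m/q\rceil$, and distribute the sets among $q$ bands so that each band receives between 1 and $k$ sets. Give each set $j$ a multiple of five $s_j\in[20k,25k-5]$, using distinct numbers within a band.

*1) Types:* Set $j$ has four types $(j,\alpha)$, where

$$\alpha=2s_j+1,\quad 2s_j-1,\quad s_j-2,\quad s_j+2. \tag{8}$$

Their signs are $+,-,+,-$, respectively. The *quality* of a type is $\alpha/(50k)\in[0.36,1)$. The four expressions have different residues modulo five. Hence distinct types in one band differ in quality by at least $1/(50k)$.

*2) Channels:* For each type $(j,\alpha)$, the band of $j$ contains $2k^2$ channels whose idle probability is the quality of that type. Thus $L=8mk^2$.

*3) Links:* A *$j$-block* is a directed path of four links with the types (8), in that order. These links can access exactly the band of $j$. For each element $v$, take $k^2$ $j$-blocks for every set $j$ containing $v$, and join all of them into one directed ring. Different rings are node-disjoint. Each type then has $4k^2$ links. The two perfect matchings of a ring consist of its positive links and its negative links.

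*4) Traffic:* Let $p_e$ be the quality of the type of link $e$. Each link has its own commodity, from its tail to its head, with arrival rate $\lambda_e=p_e/2$. Put $\lambda=\sum_e\lambda_e$, so that $\lambda=\sum_lP_l\in[0.36L,L]$.

*Lemma 3:* In the Yes case, $r^*=\lambda$. In the No case, every policy has $r_T\le\lambda-\delta m/2500$ for every $T$.

*Proof:* See Appendix C. ■

*Proof of Theorem 2:* Use the given fixed $q$, or take $q=\lceil m^{3\beta/(1+2\beta)}\rceil$. In the second case $L=\Theta(m^3/q^2)$, so $q=\Theta(L^\beta)$. Since $qk\le2m$,

$$(q^2r^*)^{1/3}\le(8mq^2k^2)^{1/3}<4m .$$

Let $c_0=\delta/20000$. In the Yes case, (7) gives $r_T\ge\lambda-\delta m/5000$. In the No case, $r_T\le\lambda-\delta m/2500$.

A run of $T$ slots can be simulated in polynomial time, and its delivery rate lies in $[0,L]$. By Hoeffding's inequality, $O(L^2)$ independent runs distinguish the two cases with probability at least $2/3$. ■

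## V. FURTHER DISCUSSIONS

### A. Effects of Channel States

With a single band, the loss is caused entirely by unequal positive idle probabilities.

*Proposition 1:* Suppose that $q=1$ and that, in each slot, all positive $P_l(t)$ are equal. Then a polynomial-time policy satisfies (3) and $r_T\ge r^*-B/V-NKU_{max}/T$.

*Proof:* Channels with $P_l=0$ can be ignored. Among the others, the gain does not depend on which channel a link receives. For each feasible $j$, combine a maximum weight matching of exactly $j$ edges with the $j$ cheapest channels. The best of these schedules maximizes $G-J$. Discard its nonpositive pairs and apply Lemma 2 with $\gamma=1$ and $\zeta=0$. ■

This covers perfectly predictable channels, for which $P_l(t)\in\{0,1\}$. Under full accessibility, the cube root is therefore a cost of scheduling with partial knowledge of the PUs.

### B. Networks with a Fixed Number of Bands

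Theorem 1 gives no guarantee when $r^*$ is small. For fixed $q$, the standard device of enumerating the heaviest pairs closes this gap.

*Theorem 3:* For every fixed $q$ and $\varepsilon\in(0,1)$, a deterministic polynomial-time policy satisfies (3) and

$$r_T\ge(1-\varepsilon)r^*-\frac BV-\frac{NKU_{max}}T .$$

*Proof:* Let $h=\lceil q(300/\varepsilon)^{3/2}\rceil$. Enumerate the polynomially many schedules $\nu_0$ with at most $h$ pairs in each band. For each one, form a residual instance by deleting:

- the nodes and channels used by $\nu_0$;
- every band in which $\nu_0$ has fewer than $h$ pairs;
- in each other band, the edges whose $w$ exceeds the smallest $w$ used there by $\nu_0$, and the channels whose $P$ exceeds the smallest $P$ used there by $\nu_0$.

Every remaining pair has gain at most $W=G(\nu_0)/h$. Extend $\nu_0$ by the output of the routine on this instance, or by nothing if $W=0$. Let $\mu$ be the heaviest schedule obtained, with its nonpositive pairs discarded.

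We verify (6) with $\gamma=1-\varepsilon$ and $\zeta=0$. Take any schedule $\nu$. We may assume that its edges and channels are paired in sorted order within each band, since sorting preserves cost and does not reduce gain. Let $\nu_0$ consist of the first $h$ pairs in each band, or all of them if there are fewer. Then $\nu\setminus\nu_0$ is feasible in the residual instance. By Lemma 1, the weight of $\mu$ falls short of that of $\nu$ by at most

$$300\,\big(qG(\nu)/h\big)^{2/3}G(\nu)^{1/3}\le\varepsilon G(\nu).$$

Lemma 2 completes the proof. ■

## VI. CONCLUSIONS

In the model of [1], and assuming NP ⊄ BPP, scheduling with polynomial computation and convergence time costs $\Theta((q^2r^*)^{1/3})$ packets per slot in the worst case. A constant fraction of the throughput has to be sacrificed only when the number of accessibility patterns is comparable to the throughput or larger. The backlog and collision guarantees of exact back-pressure are retained.

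Our algorithm is centralized and its constant is large. Smaller constants, distributed implementations and spatial reuse of channels remain open.

## APPENDIX A
## PROOF OF LEMMA 1

We take $W=1$. We bound the loss in each step, sum the losses, and then check the running time.

*1) Loss in a Cut step.* The $k^2$ residues partition the load $f$. Removing a part of $f$, together with the proportional part of $\tilde x$, leaves a feasible assignment. Hence the best residue reduces $\Gamma$ by at most

$$\frac{G(\tilde x)}{k^2}\le\frac{\min\{F,\Gamma(y)\}}{k^2}\le\frac{\sqrt{F\min\{F,\Gamma(y)\}}}{k^2}. \tag{9}$$

The step increases neither $F$ nor $\Gamma$.

*2) Loss in a Balance step.* For $e$ in class $H$, define

$$x'_{el}=\frac{f'_e}{F_H}\sum_{e'\in H}\tilde x_{e'l}.$$

This vector has edge loads $f'$ and gain $\ell(f')$. Since the class totals are preserved, it has the same channel loads as $\tilde x$. We can therefore substitute $x'$ for $\tilde x$ within the sorted assignment. The old parameters are feasible in the Balance step, so $\ell(f')\ge\ell(f)$. Thus $\Gamma$ falls by at most

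$$G(\tilde x)-\ell(f)=\sum_HF_H\operatorname{Cov}_H(w,P),$$

where the covariance is taken under the distribution $\tilde x_{el}/F_H$ on the pairs of $H$.

The covariance is zero for a class with one edge. In any other class, all pairs have a common level $i$. Its first and last pairs in the sorted list have values $(w^+,P^+)$ and $(w^-,P^-)$, which bound all the others coordinatewise. A standard deviation is at most half the range, so

$$\operatorname{Cov}_H(w,P)\le\frac{(w^+-w^-)(P^+-P^-)}4\le\frac{\big(\sqrt{w^+P^+}-\sqrt{w^-P^-}\big)^2}4\le\frac{(2i+1)^2}{4k^4}\le\frac{2i^2}{k^4}+\frac1{2k^4}.$$

The second inequality is the arithmetic-geometric mean inequality for $w^+P^-$ and $w^-P^+$. The third holds because $\sqrt{w_eP_l}\in[i^2/k^2,(i+1)^2/k^2]$ at level $i$.

Using $i^2/k^2\le\sqrt{w_eP_l}$ and then the Cauchy–Schwarz inequality, the loss is at most

$$\frac2{k^2}\sum_{e,l}\tilde x_{el}\sqrt{w_eP_l}+\frac F{2k^4}\ \le\ \frac{2\sqrt{F\min\{F,\Gamma(y)\}}}{k^2}+\frac F{2k^4}. \tag{10}$$

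*3) The load of the pieces.* Put $\kappa=q/I$. We claim that round $k$ starts with

$$F\le16\kappa k^3. \tag{11}$$

This holds for $k=k_0$, because $F\le N/2$ and $k_0^3\ge NI$.

After the Cut step, each piece has at most $2(k^2-1)$ edges. The factor two allows for a piece that wraps around a cycle. Two consecutive edges have total load 1, so each piece has load at most $k^2$ in its copy.

The Balance step selects a vertex of a cube intersected with at most $2qk$ hyperplanes. At most $2qk$ of its coordinates are fractional. After the round, therefore,

$$F\le\frac{2qk\cdot k^2}{I}=16\kappa(k/2)^3,$$

which proves (11) by induction.

*4) Summing the losses.* Let $v$ and $v'$ be the values of $\Gamma$ before and after round $k$. By (9)–(11),

$$v'\ge v-\min\Big\{48\kappa k,\ 12\sqrt{\kappa v/k}\Big\}-\frac{8\kappa}k .$$

Fix the target $j$ of the outer loop. We have $v'\ge0$, and $v\mapsto[v-b\sqrt v]^+$ is nondecreasing for every $b\ge0$. Considering $v\le j$ and $v>j$ separately gives

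$$\min\{v',j\}\ge\min\{v,j\}-\min\Big\{48\kappa k,\ 12\sqrt{\kappa j/k}\Big\}-\frac{8\kappa}k. \tag{12}$$

The two terms in the last minimum agree at $k=(j/(16\kappa))^{1/3}$, and the minimum decays geometrically on both sides as $k$ runs through the powers of two. One halving operation thus reduces $\min\{\Gamma,j\}$ by at most

$$\frac{48}{16^{1/3}}\Big(2+\frac1{1-2^{-1/2}}\Big)(\kappa^2j)^{1/3}+16\kappa\ \le\ 104\,(\kappa^2j)^{1/3}+16\kappa .$$

Summing over $I=1,2,4,\dots$ gives at most $282(q^2j)^{1/3}+32q$.

Initially $\Gamma\ge G(x)\ge j$. Rounding the coefficients removes total load at most $rN/(2I_0)\le1$, and so costs at most 1. The last matching $M$ consequently satisfies

$$\Gamma(\mathbf 1_M)\ge j-282(q^2j)^{1/3}-33q .$$

With dummy channels removed, its sorted assignment is a fractional bipartite matching between $M$ and the channels. Its channel loads are at most $z$, so its cost is at most $J(x)$. By integrality of the bipartite matching polytope, the schedule found for target $j$ has weight at least

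$$j-J(x)-282(q^2j)^{1/3}-33q. \tag{13}$$

*5) Comparison with $\nu$.* Let $g=G(\nu)$, so that $g\le L$. If $g\le300(q^2g)^{1/3}$, the empty schedule satisfies (5).

Otherwise $(g/q)^{1/3}>\sqrt{300}>17$, and hence $34q<2(q^2g)^{1/3}$. For $j=\lfloor g\rfloor$, the vector $\nu$ is feasible in the first linear program, so $J(x)\le J(\nu)$. Then (13) is at least $g-J(\nu)-284(q^2g)^{1/3}$, which proves (5).

*6) Running time.* The matching polytope admits polynomial-time separation. Hence one can optimize over $\mathcal F$ in polynomial time, and can write the edge loads as a convex combination of at most one more matching than there are edges [18]. So $r$, $I_0$ and $k_0$ are polynomially bounded.

In a Balance step, the constraints multiplied by $I$ have an integer matrix with entries of absolute value at most $N$. Their right side is this matrix applied to the current parameters. The step therefore multiplies the common denominator of the parameters by at most one subdeterminant, which has polynomial bit length. The objective does not affect these denominators. Bit lengths thus grow additively over the rounds and remain polynomial. ■

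## APPENDIX B
## PROOF OF LEMMA 2

*1) Queue bounds.* We argue by induction, in the manner of [1], [3]. If $U_n^c(t)\le V$, the backlog grows by at most $a$. If $U_n^c(t)>V$, nothing is admitted. The node can then receive at most one packet, and only from a node whose integer backlog is strictly larger. In both cases $U_n^c(t+1)\le U_{max}$.

Almost surely, $X_l$ grows only when channel $l$ is used and $P_l<1$. Positivity of the weight (1) then forces $X_l<U_{max}(1-\epsilon_0)/\epsilon_0$. The increase is at most 1, so (3) follows.

*2) Drift.* Let $\mathbf Q(t)=(\mathbf U(t),\mathbf X(t))$ and $\Delta(t)=\frac12\|\mathbf Q(t+1)\|^2-\frac12\|\mathbf Q(t)\|^2$. The queue dynamics give

$$\Delta(t)\le(NK+L)a^2+\mathbf U\cdot(\mathbf R-\mathbf D)+\mathbf X\cdot(\mathbf C-\boldsymbol\rho).$$

Let $\mathbb E_t$ denote expectation given everything before slot $t$, and put $s=\mathbf S(t-1)$. Fix rates $(r_n^c)$ and a stationary rule that attain (2). For the random schedule $\nu$ drawn by this rule, the definition of $w$ gives $\mathbb E_tG(\nu)\ge\mathbf U\cdot\mathbf d(s)$. Also $\mathbb E_tJ(\nu)=\mathbf X\cdot\boldsymbol\chi(s)$. Hence (6) yields

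$$\mathbb E_t\{\mathbf U\cdot\mathbf D-\mathbf X\cdot\mathbf C\}=G(\mu)-J(\mu)\ge\gamma\,\mathbf U\cdot\mathbf d(s)-\mathbf X\cdot\boldsymbol\chi(s)-\zeta U_{max}.$$

Since $0\le\gamma r_n^c\le\lambda_n^c$, the congestion controller satisfies

$$\mathbb E_t\{(U_n^c-V)R_n^c\}=-\lambda_n^c[V-U_n^c]^+\le\gamma r_n^c(U_n^c-V).$$

Combining these inequalities with the constraints in (2),

$$\mathbb E_t\Big\{\Delta(t)-V\sum_{n,c}R_n^c(t)\Big\}\le(NK+L)a^2+\zeta U_{max}-\gamma Vr^*+\mathbf Q(t)\cdot\boldsymbol\xi(s), \tag{14}$$

where $\boldsymbol\xi(s)=\big(\gamma(\bar{\mathbf d}-\mathbf d(s)),\ \boldsymbol\chi(s)-\bar{\boldsymbol\chi}\big)$.

*3) Channel memory.* In general $\mathbf Q(t)$ and $\mathbf S(t-1)$ are dependent. We handle the last term of (14) by the standard Poisson equation. Let $\boldsymbol\phi=\sum_{i\ge0}\Pi^i\boldsymbol\xi$. Each coordinate of $\boldsymbol\xi$ is a function bounded by 1 minus its mean under $\pi$. Hence each coordinate of $\boldsymbol\phi$ is at most $\tau$ in absolute value, and $\boldsymbol\xi=\boldsymbol\phi-\Pi\boldsymbol\phi$.

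The Markov property and summation by parts give

$$\begin{aligned}
\sum_{t=0}^{T-1}\mathbb E\{\mathbf Q(t)\cdot\boldsymbol\xi(\mathbf S(t-1))\}
&=\sum_{t=0}^{T-1}\mathbb E\{\mathbf Q(t)\cdot[\boldsymbol\phi(\mathbf S(t-1))-\boldsymbol\phi(\mathbf S(t))]\}\\
&=\mathbb E\Big\{\sum_{t=0}^{T-1}[\mathbf Q(t+1)-\mathbf Q(t)]\cdot\boldsymbol\phi(\mathbf S(t))-\mathbf Q(T)\cdot\boldsymbol\phi(\mathbf S(T-1))\Big\}\\
&\le2T(NK+L)a\tau .
\end{aligned}$$

Here we used that $\mathbf Q(0)=0$ and that each queue changes by at most $a$ per slot.

Now sum (14) over $t<T$ and use $\sum_t\Delta(t)\ge0$. The expected number of admitted packets is at least

$$T\Big(\gamma r^*-\frac{B+\zeta U_{max}}V\Big).$$

At most $NKU_{max}$ of these packets remain undelivered. Substituting $U_{max}=V+a$ proves the lemma. ■

## APPENDIX C
## PROOF OF LEMMA 3

*1) Yes case.* Take a signing that splits all sets. In the ring of each element, activate the links that carry that element's sign. Exactly $2k^2$ links of each type are active, and we give them the channels of their own type.

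The opposite signing yields a second schedule, which uses all the other links. Choosing each schedule with probability $1/2$ serves link $e$ at rate $p_e/2=\lambda_e$. Hence $r^*=\lambda$.

*2) Node prices.* Give the five consecutive nodes of a $j$-block the prices

$$300k^2,\quad(2s_j+1)^2-300k^2,\quad300k^2-8s_j,\quad(s_j+2)^2-300k^2,\quad300k^2,$$

each divided by $(50k)^2$. The first and last prices are the same in all blocks, so every node $u$ receives a well-defined price $\omega_u$. Since $20k\le s_j\le25k$, every price is at least $1/25$.

The identities $(2s+1)^2-8s=(2s-1)^2$ and $(s+2)^2-8s=(s-2)^2$ show that the prices at the two ends of each link $e$ sum to $p_e^2$. Each node lies on two links, and each type has twice as many links as channels. Therefore

$$Z\triangleq\sum_u\omega_u=\frac12\sum_ep_e^2=\sum_lP_l^2 .$$

For any schedule $\nu$, expanding the squares gives

$$2Z-2\sum_{(e,l)\in\nu}p_eP_l=\sum_{(e,l)\in\nu}(p_e-P_l)^2+\sum_{l\text{ unused}}P_l^2+\sum_{u\text{ unmatched}}\omega_u. \tag{15}$$

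*3) One slot in the No case.* Suppose that $\nu$ fails to match $b$ rings perfectly. Each of these rings has even length and hence at least two unmatched nodes. The last sum in (15) is therefore at least $2b/25$.

Give each element whose ring is perfectly matched the sign of its active links, and sign the other elements arbitrarily. At least $\delta m-3b$ sets are unsplit and have all four rings perfectly matched.

In such a set, at least three elements share a sign. Each of the two types of that sign then has at least $3k^2$ active links but only $2k^2$ channels. So at least $2k^2$ links of this set use a channel of another type in the same band. Each of them contributes at least $(50k)^{-2}$ to the first sum on the right of (15).

The right side of (15) is thus at least

$$\frac{2b}{25}+\frac{2(\delta m-3b)}{2500}\ge\frac{2\delta m}{2500}.$$

It follows that every schedule satisfies

$$\sum_{(e,l)\in\nu}p_eP_l\le Z-\frac{\delta m}{2500}. \tag{16}$$

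*4) Throughput in the No case.* Fix a policy and a horizon $T$. Let $r_e$ be the expected delivery rate of the commodity of link $e$. The queues start empty, so $r_e\le\lambda_e$.

The only link entering the sink of this commodity is $e$. Moreover, the schedule in a slot is independent of that slot's channel states. Averaging (16) over the slots therefore gives $\sum_ep_er_e\le Z-\delta m/2500$.

Since $p_e\le1$ and $\sum_ep_e\lambda_e=Z$,

$$\lambda-r_T=\sum_e(\lambda_e-r_e)\ge\sum_ep_e(\lambda_e-r_e)\ge\frac{\delta m}{2500}.\qquad■$$
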